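\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cu}{{\mathbf i}}
\newcommand{\R}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\Ov}{\mathcal O}
\newcommand{\Co}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Stationary probabilities in polylogarithmic time for elliptic two-dimensional QBDs with comparable buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov modulated nearest neighbour random walks on an $n\times m$ rectangle which are homogeneous in the interior and along each side. We assume that the walk is elliptic in the interior and locally irreducible. We prove that the stationary probability of any state, or of any subrectangle, can be computed with relative error $\epsilon$ in a number of bit operations polynomial in $\log(nm/\epsilon)$, in the size of the transition data, in the constants of the two assumptions and in the aspect ratio of the rectangle. No condition is imposed on the drift, on a spectral gap or on the mixing time. The proof rests on a rank structure of the boundary equations which holds entrywise in a relative sense, and so preserves exponentially small probabilities.
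\end{abstract}

\section{Introduction}

A system of two queues with buffers of sizes $n$ and $m$ is a Quasi Birth-Death (QBD) process, with one queue as the level and the other as the phase. Cyclic reduction (CR) exploits the homogeneity in the level. It removes the levels in $O(\log n)$ steps, each of which costs $O(m^3)$ operations \cite{SMC}.

Bini, Massei and Robol \cite{BMR}, motivated by two-dimensional random walks and by the tandem queue, addressed the dependence on $m$. They proved that the off-diagonal singular values of the CR iterates decay at a rate given by the width of an annulus of analyticity. When the numerical ranks stay bounded, a step then costs $O(m\log^2m)$. Sharper rank estimates followed in \cite{BMR2}, and a divide-and-conquer method in \cite{KKM}. All these methods take time at least linear in $m$. Quasi-Toeplitz arithmetic \cite{BMM,QT,BMMR} also uses the homogeneity in the phase. Its cost depends on the numerical bandwidths and on the sizes of the corrections, which may grow as the drift vanishes. In both approaches truncation is normwise, so that a loss probability of order $e^{-m}$ is not resolved at moderate precision.

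Other methods cover special situations. The unmodulated walk in the infinite quadrant reduces to a boundary value problem \cite{FIM}, and some walks have series of product forms \cite{AWZ}. For finite buffers there are bounds obtained by linear programming \cite{CBBG}. Importance sampling \cite{DSW} estimates rare events, at a cost of at least order $\epsilon^{-2}$ paths of length proportional to the buffer. With a single counter, first passage probabilities can be approximated in polynomial time \cite{SEY}. We know of no method for the general walk in a rectangle whose cost is polylogarithmic in both buffers. Here we give one, and it attains relative accuracy.

Let $\Omega=\{0,\dots,n\}\times\{0,\dots,m\}$, with boundary $\Gamma$. A \emph{state} is a pair $(z,a)$ of a \emph{site} $z\in\Omega$ and a \emph{background} $a\in\{1,\dots,k\}$. The walk moves from $(z,a)$ to $(z+s,a')$, $s\in\{-1,0,1\}^2$, with probability $P_s(z)_{aa'}$, and never leaves $\Omega$. The blocks $P_s(z)$ depend only on whether $z$ lies in the interior, on one of the four open sides, or at one of the four corners. Their entries are rational with denominators at most $2^b$. The interior blocks $W_s$ define the \emph{free walk} on $\mathbb Z^2$. Call two states \emph{adjacent} if their sites have Euclidean distance at most $1$. We assume that, for given $\ell$ and $\eta>0$:
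\begin{itemize}
\item[(A)] (ellipticity) the free walk goes from any state to any adjacent state within $\ell$ steps with probability at least $\eta$;
\item[(B)] (local irreducibility) the walk in $\Omega$ goes from any state to any adjacent state within $\ell$ steps with positive probability.
\end{itemize}
For example, the uniformized tandem queue with blocking satisfies both with $\ell=2$ and $\eta$ the square of its smallest normalized rate. By (B), there is a unique stationary distribution $\pi$. Put $\varrho=\max(n/m,m/n)$.

\begin{thm}\label{thm:main}
Assume {\rm(A)} and {\rm(B)}. Let $0<\epsilon<1$, and let $\mathcal B$ be the product of a subrectangle of $\Omega$ and a set of backgrounds. A deterministic algorithm computes a floating point number $\tilde\pi$ with $|\tilde\pi-\pi(\mathcal B)|\le\epsilon\,\pi(\mathcal B)$, using a number of bit operations polynomial in
\begin{equation}\label{eq:par}
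k,\quad b,\quad \ell,\quad 1/\eta,\quad \varrho,\quad \log_2(nm/\epsilon).
\end{equation}
\end{thm}

The bound is uniform in the drift, so that it covers the whole passage from light to heavy traffic. It applies to loss probabilities, however small. It also applies when several corners attract the walk and the mixing time is exponential in $m$. For $n=m$ and a fixed model the cost is $(\log(m/\epsilon))^{O(1)}$. The parameter $1/\eta$ cannot be replaced by its logarithm unless $\mathrm P=\mathrm{PSPACE}$ (Proposition~\ref{prop:hard}).

We reduce the problem to $\Gamma$ by the capacitance matrix method \cite{BDGG}. Some blocks of the resulting matrix describe long flights from one side to another, and we do not try to compress them. The main observation is that two such flights, separated by a short move along a side, are much less likely than some other route with the same ends. Hence these blocks form a numerically nilpotent matrix. After preconditioning, what remains is the identity plus a matrix of polylogarithmic rank.

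Several tools are classical. The description of the Green function by exponential tilting goes back to Ney and Spitzer \cite{NS}. Routes made of flights and of moves along the boundary appear in large deviation theory \cite{BM}. We also use exponential sums, as in \cite{BH}, Widom's formula for products of Toeplitz sections \cite{Widom}, summation over polytopes by vertices \cite{Barvinok}, and Filon's idea for oscillatory integrals \cite{Filon}. We prove the uniform versions that we need.

Section~\ref{sec:free} collects the properties of the free walk, and Section~\ref{sec:tech} contains two computational lemmas. In Section~\ref{sec:rank} we prove the rank structure of the boundary matrix. Section~\ref{sec:alg} describes the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:concl} discusses what remains open.

\section{Main properties of the free walk}\label{sec:free}

Let $L\ge3$ be any integer bounding the quantities \eqref{eq:par}, and put $\delta=2^{-L}$, $\beta=1-\delta$. The letters $p,p'$ denote numbers of bits of precision. We write $A\lesssim B$ if $|A|\le2^{L^{O(1)}}B$, and $A\lesssim_pB$ if $|A|\le2^{(L+p)^{O(1)}}B$, entrywise for matrices. ``Polynomial'' means polynomial in $L$ and $p$, and ``computable'' means computable in polynomial time. We may assume that $\min(n,m)$ exceeds any fixed power of $L$. Otherwise there are polynomially many states, and exact Gaussian elimination suffices.

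The \emph{weight} of a path with $t$ steps is $\beta^t$ times its probability. The total weight of the paths from $x$ to $y$ is $\R(x,y)$, where $\R=(I-\beta P)^{-1}$ and $P$ is the transition matrix. The corresponding matrix $\G$ of the free walk has $k\times k$ blocks $g(z'-z)$. Any such resolvent has row sums $1/\delta$ and, by the Markov property at the first visit to $y$, satisfies
\begin{equation}\label{eq:tri}
\R(x,y)\R(y,z)\le\delta^{-1}\R(x,z).
\end{equation}
In particular $\R^2\lesssim\R$ on $\Omega$. For states $x,y$ we write $y-x$ for the difference of their sites, and for a vector $v\ne0$ we put $\hat v=v/|v|$.

For the free walk let $\tau\ge1$ be the first time at which the background is $1$, and let $X$ be the displacement at that time. Starting from background $1$, this is an \emph{excursion}. Define
\[
F(w)=\E_1[\beta^\tau e^{w\cdot X}],\qquad \Ov=\{w\in\mathbb R^2:F(w)\le1\},\qquad
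\Psi(w)=\Big(I-\beta\sum_sW_se^{w\cdot s}\Big)^{-1}.
\]
When $F(\re w)<1$ we have $\Psi(w)=\sum_vg(v)e^{w\cdot v}$. Let $\mathbb P_w$ be the law of independent excursions with density $\beta^\tau e^{w\cdot X}/F(w)$.

\begin{lem}\label{lem:tilt}
There is $C=L^{O(1)}$ such that $\Ov$ is compact and convex, lies between the discs of radii $\delta/C$ and $C$ about $0$, and the following hold for $w\in\Ov$.
\begin{enumerate}
\item On $|\re w'-w|\le1/C$ the functions $F$ and $N=(1-F)\Psi$ are analytic, and they and their derivatives up to order three are bounded by $C$. For real such $w'$ we have $\E_{w'}\tau^2\le C$, and the eigenvalues of $\nabla^2\log F(w')$ lie in $[1/C,C]$.
\item With $d=\nabla F(w)$ and $\theta\in[-\pi,\pi]^2$,
\[
|1-F(w+\cu\theta)|\ge\big(1-F(w)+|d\cdot\theta|+|\theta|^2\big)/C.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $h_1=1$ and $h_a=\E_a[\beta^\tau e^{w\cdot X}]$ for $a\ne1$. These numbers are finite, since an excursion can visit $a$. The entries $\beta(W_s)_{aa'}e^{w\cdot s}h_{a'}/h_a$ define a substochastic walk, the \emph{tilted walk}. Since $\beta^\ell\ge1/2$, the event in (A) for adjacent states $(0,a)$, $(e,a')$ has tilted probability at least $\frac\eta2e^{w\cdot e}h_{a'}/h_a$. This is at most $1$, and the same holds for the reversed pair. Hence $e^{w\cdot e}h_{a'}/h_a\in[\eta/2,2/\eta]$. This bounds $w$ and $h$, and shows that the tilted walk satisfies (A) with $\eta'=\eta^2/4$.

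The tilted walk thus survives $t$ steps outside background $1$ with probability at most $(1-\eta')^{\lfloor t/\ell\rfloor}$, and $F(w)\ge\eta'$. Splitting paths at their visits to background $1$ gives the analyticity and the upper bounds in part 1. The set $\Ov$ is convex, is closed by Fatou's lemma, and contains the stated disc because $F(0)\le1-\delta$.

For a unit vector $\nu$, change its sign so that $\E_w[\nu\cdot X]\ge0$. With probability at least $\eta'$, the sum of at most $\ell$ excursions equals an axis vector $e$ with $\nu\cdot e\le-1/\sqrt2$. By Kolmogorov's inequality the variance of $\nu\cdot X$ is at least $\eta'/(2\ell)$. This bounds the Hessian from below at $w$ and, after enlarging $C$, near $w$.

Finally, $\re(1-F(w+\cu\theta))=1-F(w)+\frac12F(w)\E_w|1-e^{\cu\theta\cdot X}|^2$. The same event, with $e$ the $j$th axis vector, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
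\eta'|1-e^{\cu\theta_j}|^2\le\ell^2\,\E_w|1-e^{\cu\theta\cdot X}|^2.
\end{equation}
The imaginary part of $F(w+\cu\theta)$ is $d\cdot\theta+O(C|\theta|^2)$. Part 2 follows.
\end{proof}

Let $\mu$ be the diameter of $\Ov$. Define the \emph{cost} of a displacement by $c(v)=\max_{w\in\Ov}w\cdot v$, and let $w(v)\in\partial\Ov$ be a maximizer. The cost is subadditive and $\delta|v|/C\le c(v)\le\mu|v|$.

\begin{lem}\label{lem:round}
After enlarging $C\ge4$, for all nonzero $u,v$,
\begin{gather}
\mu|u|\,|\hat u-\hat v|^2/C\le c(u)-w(v)\cdot u\le C\mu|u|\,|\hat u-\hat v|^2,\label{eq:round}\\
c(u)+c(v)-c(u+v)\ge\mu\min(|u|,|v|)\,|\hat u-\hat v|^2/(4C).\label{eq:strict}
\end{gather}
\end{lem}

\begin{proof}
Put $w=w(u)$, so that $\nabla\log F(w)=D\hat u$ with $D>0$. Strong convexity gives
\[
D\,\hat u\cdot(w-w')\ge|w-w'|^2/(2C)\qquad(w'\in\Ov),
\]
whence $D\ge\mu/(4C)$. Also $D\le C\mu$, since the gradient vanishes somewhere in $\Ov$. Now take $w'=w(v)$. The upper bound on the Hessian gives $|\hat u-\hat v|\le2C|w-w'|/D$, and the left inequality of \eqref{eq:round} follows. Moreover $\hat u\cdot(w-w')\le(\hat u-\hat v)\cdot(w-w')$. Hence $|w-w'|\le2CD|\hat u-\hat v|$, and the right inequality follows. For \eqref{eq:strict}, apply \eqref{eq:round} to $u$ and to $v$ with the maximizer $w(u+v)$. One of $\hat u,\hat v$ is at distance at least $|\hat u-\hat v|/2$ from the normal at that point.
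\end{proof}

The next lemma allows us to measure all errors against $\R$, although $\R$ is unknown.

\begin{lem}\label{lem:green}
We have $g(v)\lesssim(1+|v|)e^{-c(v)}$ for all $v$, and $e^{-c(y-x)}\lesssim\R(x,y)$ for all states $x,y$ in $\Omega$.
\end{lem}

\begin{proof}
Take $w=(1-t)w(v)$ with $t=1/(1+|v|)$. By convexity $F(w)\le1-t\delta$, so $g(v)e^{w\cdot v}\le\Psi(w)\le C/(t\delta)$. This is the first bound.

For the second, let $v=y-x\ne0$, $w=w(v)$ and $u=\nabla\log F(w)$, so that $v=Tu$ with $T>0$. Since $F(w)=1$, a sequence of excursions with displacement $v'$ has weight $e^{-w\cdot v'}$ times its $\mathbb P_w$-probability. By (B) and \eqref{eq:tri}, moving $x$ and $y$ by $L^{O(1)}$ changes $\R(x,y)$ by a factor $2^{L^{O(1)}}$ at most. It is thus enough to travel in the interior from near $x$ to near $y$ with $\mathbb P_w$-probability $2^{-L^{O(1)}}$.

Consider first one stage of $t$ excursions. Suppose that $|\zeta-tu|\le A\sqrt t$ and $\sqrt t>2C^2A$. By Lemma~\ref{lem:tilt} there is $w'$ with $\nabla\log F(w')=\zeta/t$ and $|w'-w|\le CA/\sqrt t$. Put $C_1=10C$. By the inequalities of Kolmogorov and Chebyshev, with $\mathbb P_{w'}$-probability at least $1/2$ the whole path stays within $C_1\sqrt t$ of the segment $[0,\zeta]$ and ends within $C_1\sqrt t$ of $\zeta$. On this event $d\mathbb P_w/d\mathbb P_{w'}\ge\exp(-C^3A^2-CC_1A)$.

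Let $T'$ be the integer part of the smaller of $T$ and $(\min(n,m)/100C_1)^2$. Fix a large power $t_*$ of $L$. If $T'<2t_*$, then $|v|=L^{O(1)}$ and there is nothing to prove. Otherwise $|v/T'-u|\le L^{O(1)}/\sqrt{T'}$, because $\varrho\le L$. By repeatedly halving the first and the last summand, write $T'=t_1+\dots+t_J$, where $J=O(L)$, all $t_j\ge t_*$, $t_1,t_J\le2t_*$, and consecutive terms have ratio at most $4$. Put $t_0=t_1$.

Let $z_j$ be the projection of $x+v(t_1+\dots+t_j)/T'$ on the set of points of the rectangle at distance at least $10C_1\sqrt{t_j}$ from $\Gamma$. Start at a site nearest to $z_0$, and in stage $j$ aim at $z_j$ with $t_j$ excursions. The hypothesis of the stage holds with $A=L^{O(1)}$ independent of $t_*$, and the events above keep the path in the interior. Multiplying their $J$ probabilities completes the proof.
\end{proof}

\section{Sums and products of Green functions}\label{sec:tech}

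We use two standard algorithmic facts. The roots of a polynomial with Gaussian rational coefficients can be approximated to $p$ bits in polynomial time \cite{Pan}. A computable convex function can be minimized to $p$ bits in polynomial time over a convex body with given inner and outer balls and an approximate membership test \cite{GLS}. The latter applies to $\Ov$, because $F(w)<1$ exactly when the leading principal minors of $I-\beta\sum_sW_se^{w\cdot s}$ are positive. So $w(v)$, and $\mu$ within any fixed relative error, are computable. Floating point numbers have mantissas and exponents of polynomial length.

A \emph{geometric term} is a function $A\xi^v=A\xi_1^{v_1}\xi_2^{v_2}$, or its analogue in another dimension, where the entries of $A$ and the nonzero numbers $\xi_j$ are Gaussian rationals of polynomial length.

\begin{lem}\label{lem:expsum}
Let $e=\pm(1,0)$, $w=(1-\delta)w(e)$ and $\kappa_1,\kappa_2\in\{-1,1\}$. One can compute a sum $\tilde g$ of polynomially many geometric terms such that, on the set
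\[
\mathcal K=\{v\in\mathbb Z^2:\ \kappa_2v_2\ge-1,\ \ \kappa_1v_1+\kappa_2v_2\ge-2\},
\]
each term is $\lesssim e^{-w\cdot v}$ and $|g(v)-\tilde g(v)|\le2^{-p}e^{-w\cdot v}$. The same holds with the axes exchanged.
\end{lem}

\begin{proof}
We have $1-F(w)\ge\delta^2$. Since $\nabla F(w(e))$ is parallel to $e$, the vector $d=\nabla F(w)$ has $|d_2|\le C^2\delta$. Hence $\rho(\theta)=\delta^2+|d\cdot\theta|+|\theta|^2$ satisfies $|d_1\theta_1|+|d_2||\theta|\le3C^2\rho(\theta)$. Let $\sigma$ be a small negative power of $C$. If $|\chi_1|\le2\sigma|\theta_1|$ and $|\chi_2|\le4\sigma|\theta|$, then
\[
|F(w+\cu\theta+\chi)-F(w+\cu\theta)|\le|d\cdot\chi|+2C|\theta||\chi|\le\rho(\theta)/(2C).
\]
By Lemma~\ref{lem:tilt}, $\Psi$ is analytic and bounded by $2C^2/\delta^2$ at all these points. In the inversion formula
\begin{equation}\label{eq:fourier}
g(v)=\frac{e^{-w\cdot v}}{(2\pi\cu)^2}\iint e^{-\zeta\cdot v}\Psi(w+\zeta)\,d\zeta,\qquad \zeta=\cu\theta,\quad\theta\in[-\pi,\pi]^2,
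\end{equation}
we may therefore deform the torus to
\[
\zeta(\theta)=\cu\theta+\sigma\big(\kappa_1|\theta_1|,\ \kappa_2(2|\theta_1|+|\theta_2|)\big).
\]
Put $y_1=\kappa_1v_1+\kappa_2v_2$ and $y_2=\kappa_2v_2$. On $\mathcal K$,
\[
\re\zeta(\theta)\cdot v\ge\sigma\big(|\theta_1|(|y_1|+|y_2|)+|\theta_2||y_2|\big)-1,\qquad |v_1|\le|y_1|+|y_2|,\quad|v_2|=|y_2|.
\]
In each quadrant $\zeta(\theta)$ is linear, so it extends to complex $\theta$. The two estimates above show that the integrand is analytic and $\lesssim1$ when each $\theta_j$ moves in a complex disc of radius $\sigma|\theta_j|/2$, uniformly for $v\in\mathcal K$.

Discard the strips $|\theta_j|<2^{-p'}$, where $p'=p+L^{O(1)}$. Cut the rest into $O((p'/\sigma)^2)$ rectangles with sides at most $\sigma|\theta_j|/4$. On each of them the Taylor series of the integrand converges geometrically, so a tensor Gauss rule of order $O(p')$ has the required accuracy. Each node gives one term. At the nodes $e^{-\zeta\cdot v}$ decays on $\mathcal K$ at a rate at least $\sigma2^{-p'}$. Hence rounding the data to polynomially many bits preserves both bounds on all of $\mathcal K$.
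\end{proof}

\begin{lem}\label{lem:chain}
Let $\mathcal P\subset\mathbb Z^D$, $D\le6$, be a product of intervals and of triangles $\{i_0\le i\le i'\le i_1\}$. Let $v_1,\dots,v_q:\mathbb Z^D\to\mathbb Z^2$, $q\le3$, be affine maps whose linear parts have entries $0,\pm1$, and assume that $x$ and $v_j(x)$ are $O(2^L)$ on $\mathcal P$. Let $g_j$ be entries of $g$ and $\xi^x$ a geometric term. Then $\sum_{x\in\mathcal P}\xi^x\prod_jg_j(v_j(x))$ is computable with error at most
\[
2^{-p}\max_{x\in\mathcal P}|\xi^x|\exp\Big(-\sum_jc(v_j(x))\Big).
\]
\end{lem}

\begin{proof}
Let $\Lambda(w_1,\dots,w_q)$ be the maximum of $\log|\xi^x|-\sum_jw_j\cdot v_j(x)$ over the vertices of $\mathcal P$. By the minimax theorem, the minimum of $\Lambda$ over $\Ov^q$ equals the maximum of $\log|\xi^x|-\sum_jc(v_j(x))$ over the convex hull of $\mathcal P$. Rounding the coordinates down maps the hull into $\mathcal P$ and changes this function by a polynomial amount. Compute an approximate minimizer and multiply it by $1-\delta$. We obtain $w_j$ with $1-F(w_j)\ge\delta^2/2$ and with $\Lambda$ minimal up to a polynomial. It suffices to reach the error $2^{-p'}e^\Lambda$ for a polynomial $p'$.

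Insert \eqref{eq:fourier}, with $w_j$ and a variable $\theta^{(j)}$, for each factor. The sum over $\mathcal P$ is now geometric. It equals a bounded sum of fractions. Each numerator is the summand at a vertex, which is a constant of modulus at most $e^\Lambda$ times an exponential $e^{\cu\nu\cdot\theta}$. Each denominator is a bounded product of factors $1-\gamma e^{\cu l(\theta)}$, where $l$ is a linear form with bounded integer coefficients. A negligible change of the $|\xi_i|$ ensures that $1/\big||\gamma|-1\big|\lesssim_p1$ for all these factors. The only other denominators are the $1-F(w_j+\cu\theta^{(j)})$, from $\Psi=N/(1-F)$.

Cut the domain by level sets of three kinds of linear forms. For each $l$, use a grid graded geometrically towards the points $-\arg\gamma$ modulo $2\pi$, down to a fraction of $\big||\gamma|-1\big|$. For each coordinate of $\theta$, and for each form $\nabla F(w_j)\cdot\theta^{(j)}$, use a grid with spacing $\sigma(\delta^2+|t|)$ near the value $t$. The dimension is at most six, so there are polynomially many cells. By Lemma~\ref{lem:tilt} and Taylor's formula, on each cell every denominator differs from its value at a fixed point of the cell by at most half the modulus of that value.

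Expand the reciprocals in geometric series and truncate them. Also truncate the series defining $F$ and $N$ to paths of polynomial length. On each cell, the integrand becomes a sum of polynomially many exponentials $e^{\cu\nu\cdot\theta}$, whose frequencies have polynomial length. Triangulate the cells. By the Hermite--Genocchi formula, the integral of an exponential over a simplex is a known multiple of a divided difference of $\exp$ at imaginary points. After separating these points slightly, it is computable to any polynomial precision.
\end{proof}

\section{Rank structure of the boundary matrix}\label{sec:rank}

Extend $P$ to $\mathbb Z^2$ by using the free walk $W$ outside $\Omega$. The rows of $V=\beta(P-W)$ vanish outside $\Gamma$. Let $M$ be the restriction of $I-V\G$ to the states on $\Gamma$. The resolvent identity gives
\begin{equation}\label{eq:cap}
M^{-1}=(I+V\R)_{\Gamma\Gamma},\qquad \R=\G+\G_{\cdot\,\Gamma}\,M^{-1}(V\G)_{\Gamma\,\cdot}\,.
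\end{equation}
Splitting at the first visit to $\Gamma$ shows that
\begin{equation}\label{eq:first}
\R_{\cdot\,\Gamma}\le\G_{\cdot\,\Gamma}\R_{\Gamma\Gamma},
\end{equation}
also for rows outside $\Omega$. Thus Lemma~\ref{lem:green} yields $M\lesssim\R$ and $M^{-1}\lesssim\R$.

Cut each open side into intervals $\alpha$, called \emph{pieces}, such that
\begin{equation}\label{eq:piece}
\operatorname{diam}\alpha\le r_\alpha/(32C^2),
\end{equation}
where $r_\alpha$ is the distance from $\alpha$ to the other three closed sides. Single sites are allowed, and $O(C^2(L+\varrho))$ pieces suffice. Each corner is a further piece.

\subsection{The case of a single side}

Fix a side, and identify its line with $\mathbb Z$ by means of a unit vector $e$. The \emph{line walk} uses the blocks of this side on the whole line and the free blocks elsewhere. Let $\R_*$ be its resolvent. By translation, (B) holds for it in the closed half-plane containing $\Omega$. A \emph{hop} is a path between consecutive visits to the line. The hops with a given start and displacement $v$ have total weight $\lesssim(1+|v|)e^{-c(v)}$.

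\begin{lem}\label{lem:lane}
There are numbers $\lambda^\pm\in[\delta,c(\pm e)]$ such that, with $\lambda(\pm j)=\lambda^\pm j$ for $j\ge0$,
\[
\R_*(x,y)\lesssim e^{-\lambda(y-x)}\ \text{ on the line},\qquad
e^{-\lambda(y-x)}\lesssim\R(x,y)\ \text{ on the side}.
\]
\end{lem}

\begin{proof}
We treat the positive direction. By (B) the backgrounds do not matter. Let $r(j)=\R_*(0,j)$, with background $1$ at both ends. By \eqref{eq:tri}, $\delta r(j)$ is supermultiplicative. Hence $\lambda^+=-\lim j^{-1}\log r(j)$ exists and $\delta r(j)\le e^{-\lambda^+j}$. Since $\delta r(j)\le\beta^j$, we have $\lambda^+\ge\delta$. The proof of Lemma~\ref{lem:green}, carried out in a square of side $\max(j,n)$ standing on the line, has $O(L+\log(2+j))$ stages and gives
\begin{equation}\label{eq:linelb}
r(j)\ge(2+j)^{-L^{O(1)}}e^{-c(e)j}.
\end{equation}
Therefore $\lambda^+\le c(e)$.

A path from $0$ to $2j$ contains a hop from some $i\le j$ to some $i'>j$, so
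\[
r(2j)\lesssim\sum_{i\le j<i'}(1+i'-i)\,\R_*(0,i)e^{-c(e)(j-i)}\,e^{-c(e)(i'-j)}\R_*(i',2j).
\]
For $i\ge0$ we bound $\R_*(0,i)e^{-c(e)(j-i)}$ in terms of $r(j)$ by \eqref{eq:linelb} and \eqref{eq:tri}. For $i<0$ we use \eqref{eq:linelb} and $\R_*\le1/\delta$, which leaves the summable factor $e^{-c(e)|i|}$. Treating $i'$ likewise, we get $r(2j)\le(2+j)^{L^{O(1)}}r(j)^2$. By iteration, for $1\le j\le2^L$,
\[
-\lambda^+j=\lim_h2^{-h}\log r(2^hj)\le\log r(j)+L^{O(1)}.
\]

It remains to prove that $\R_*(x,y)\lesssim\R(x,y)$ for $x<y$ in one piece $\alpha$, since the pieces can then be chained by \eqref{eq:tri} and (B). Consider first a hop between $i,i'\in\alpha$ which touches another side at $z$. By \eqref{eq:strict} and \eqref{eq:piece},
\[
c(z-i)+c(i'-z)\ge\mu r_\alpha/C-\mu\operatorname{diam}\alpha\ge c(y-x).
\]
So the paths containing such a hop have total weight $\lesssim e^{-c(y-x)}\lesssim\R(x,y)$.

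Cut any other path at its first visit to $[y,\infty)$ and at its last earlier visit to $(-\infty,x]$. The two outer parts contribute at most $1/\delta$ each. If the middle part is one hop, its weight is $\lesssim e^{-c(y-x)}$. Otherwise it consists of a hop to some $i\in(x,y)$, a path of the original walk from $i$ to some $i'\in(x,y)$, and a last hop. Its weight is then $\lesssim\sum_{i,i'}e^{-c(i-x)}\R(i,i')e^{-c(y-i')}\lesssim\R(x,y)$.
\end{proof}

The algorithm will not need to know $\lambda^\pm$. For the line walk, the analogue of $M$ is the bi-infinite block Toeplitz matrix with blocks $\varphi(y-x)$, where
\[
\varphi(j)=\mathbf 1_{j=0}I-\sum_sV_s\,g(je-s).
\]
By \eqref{eq:cap} its inverse is the restriction of $I+V\R_*$ to the line. Denote its blocks by $\psi(y-x)$. Put $\omega_h(j)=\exp((1-h\delta)\lambda(j))$ and $\omega=\omega_3$. On the side, $1/\omega(y-x)\lesssim e^{-\lambda(y-x)}\lesssim\R(x,y)$.

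\begin{lem}\label{lem:wall}
We have $\varphi,\psi\lesssim1/\omega$. One can compute $\tilde\varphi,\tilde\psi$ which differ from them by at most $2^{-p}/\omega$, and such that $\tilde\varphi-\mathbf 1_{j=0}I$ and $\tilde\psi$ are, on each of $j\ge0$ and $j<0$, sums of polynomially many geometric terms, each $\lesssim_p1/\omega$.
\end{lem}

\begin{proof}
The weights $\omega_h$ are submultiplicative, so the weighted spaces $\ell^1(\omega_h)$ are Banach algebras under convolution. Lemmas~\ref{lem:green} and~\ref{lem:lane}, and \eqref{eq:first} for the line walk, show that $\varphi$ and $\psi$ have norms $\lesssim1$ in $\ell^1(\omega_2)$. Lemma~\ref{lem:expsum}, applied with $e$ and $-e$, gives $\tilde\varphi$ with terms $\lesssim1/\omega_1$ and error $\lesssim2^{-p'}/\omega_1$. For $p'=p+L^{O(1)}$, the sequence $\tilde\varphi$ is therefore invertible in $\ell^1(\omega_2)$, and its inverse is within $2^{-p-1}$ of $\psi$.

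The generating function of this inverse is rational and can be computed exactly. It has no poles in the annulus determined by $\omega_2$. Each entry thus has the form
\[
\frac{a(t)}{\prod_{i=1}^D(1-\xi_it)\prod_{i=1}^D(1-\xi'_i/t)},\qquad
|\xi_i|\le1/\omega_2(1),\quad|\xi_i'|\le1/\omega_2(-1).
\]
By allowing zero values of $\xi_i,\xi_i'$, we may assume that the Laurent polynomial $a$ has exponents in $(-D,D)$. The reciprocal of each factor has norm $\lesssim1$ in $\ell^1(\omega_3)$. Hence we may round $a$, and replace the $\xi_i,\xi_i'$ by distinct nonzero Gaussian rationals of polynomial length, with a total error at most $2^{-p-1}$ in that norm. The resulting fraction is proper and has simple poles. Its partial fraction expansion gives $\tilde\psi$.
\end{proof}

Let $Q$ be the block diagonal matrix on $\Gamma$ with blocks $Q_\alpha=(\psi(y-x))_{x,y\in\alpha}$ on the pieces of the sides and identity blocks at the corners. Define $\tilde Q$ in the same way from $\tilde\psi$.

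\begin{lem}\label{lem:Q}
The matrix $Q$ is invertible, and $Q,Q^{-1}\lesssim\R$.
\end{lem}

\begin{proof}
The bound on $Q$ follows from Lemma~\ref{lem:wall}. Let $\R'$ be the resolvent of the line walk with the free blocks restored on $\alpha$. The resolvent identity gives $Q_\alpha^{-1}=(I-V\R')_{\alpha\alpha}$. So it suffices to show that $\R'(x,y)\lesssim e^{-c(y-x)}$ when $y\in\alpha$ and $x$ is within one step of $\alpha$.

The line without $\alpha$ consists of two half-lines. Cut a path at its first visit to either of them, at its last visit to that same half-line, and then at the first and last subsequent visits to the other one, as far as these visits exist. This gives at most three stretches which are free after their first step. Between them lie at most two portions, each contributing at most $1/\delta$. Sum over the ends which lie on the half-lines. Each free stretch is then $\lesssim e^{-c(v)}$, where $v$ is its displacement after those ends are moved to the nearest endpoint of $\alpha$. These displacements add up to $y-x$, and $c$ is subadditive.
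\end{proof}

\subsection{Interactions between different sides}

Let $z,z'$ lie on different open sides, and put $v=z'-z$. Let $v_\perp$ be the smaller of the moduli of the components of $v$ normal to these two sides. Given $K\ge1$, call an ordered pair of pieces on different sides \emph{steep} if $\mu v_\perp^2/|v|\ge K$ throughout, and \emph{flat} if $\mu v_\perp^2/|v|\le4K$ throughout. By \eqref{eq:piece} this quantity varies by a factor less than $2$ on each pair. So we can compute one valid label for every pair.

\begin{lem}\label{lem:key}
Let $x,x'$ lie in the same piece, and let $(z,x)$ and $(x',z')$ belong to steep pairs. Then
\[
\exp\big(-c(x-z)-\lambda(x'-x)-c(z'-x')\big)\lesssim e^{-K/(16C)}\,\R(z,z').
\]
\end{lem}

\begin{proof}
Put $v=x-z$, $u=x'-x$, $v'=z'-x'$, $r=\min(|v|,|v'|)$ and $\gamma=|\hat v-\hat v'|$. Then $|u|\le r/(32C^2)$. The components of $\hat v$ and $\hat v'$ normal to the side of $x$ have opposite signs, so each has modulus at most $\gamma$. Steepness of the shorter flight gives $\mu r\gamma^2\ge K$.

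We compare the given route with the direct flight, and with the route which reaches the side at $x-u$ and moves twice as far along it. The three costs are
\[
c_0=c(v)+\lambda(u)+c(v'),\quad c_1=c(v+u+v'),\quad c_2=c(v-u)+2\lambda(u)+c(v').
\]
By Lemmas~\ref{lem:green} and~\ref{lem:lane}, $e^{-\min(c_1,c_2)}\lesssim\R(z,z')$. Since $w(\cdot)$ is a subgradient of $c$,
\begin{equation}\label{eq:gain}
2c_0-c_1-c_2\ge\big[c(v)+c(v')-c(v+v')\big]+\big(w(v-u)-w(v+u+v')\big)\cdot u.
\end{equation}
The bracket is at least $\mu r\gamma^2/(4C)$ by \eqref{eq:strict}.

We claim that the last term has modulus at most $4C\mu\gamma^2|u|$. If $\gamma\ge1/4$, the bound $\mu|u|$ suffices. If $\gamma<1/4$, then $v$ and $v'$ point nearly along the same unit vector $e$ parallel to the side, and the directions of $v-u$ and $v+u+v'$ are within $2\gamma$ of $e$. By \eqref{eq:round}, both $w(v-u)\cdot e$ and $w(v+u+v')\cdot e$ lie in $[c(e)-4C\mu\gamma^2,c(e)]$. As $u$ is parallel to $e$, the claim follows.

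Thus \eqref{eq:gain} is at least $\mu r\gamma^2/(8C)\ge K/(8C)$, and $c_0\ge\min(c_1,c_2)+K/(16C)$.
\end{proof}

Call a vector $x$ on $\Gamma$ \emph{elementary} if it is supported on one piece and one background, and is there of one of two kinds. The first kind is a geometric term times a product of powers of Gaussian rationals, and its \emph{majorant} is $\bar x=|x|$. The second kind is a row or column of $V\G$ indexed by a corner state. Its majorant is $e^{-c(v)}$ on the support, where $v$ is the displacement from the row index to the column index.

We can now state the structure theorem. Take $K=16Cp$, and let $B$ consist of the blocks of $M$ which belong to steep pairs.

\begin{thm}\label{thm:rank}
Let $p$ exceed a suitable power of $L$, and put $U_0=\tilde Q(I-B\tilde Q)$. One can compute polynomially many elementary vectors $x_\nu,y_\nu$ and choices $U_\nu\in\{U_0,\,I-B\tilde Q\}$, $\nu\ge1$, such that $\tilde S=I+\sum_\nu x_\nu y_\nu^TU_\nu$ is invertible and
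\[
\bar x_\nu\bar y_\nu^T\lesssim_p\R,\qquad \tilde S^{-1}\lesssim\R,\qquad M^{-1}-U_0\tilde S^{-1}\lesssim2^{-p}\R.
\]
\end{thm}

\begin{proof}
Write $M=D+B+H$. Here $D$ has the diagonal blocks of $M$ on the pieces of the sides and identity blocks at the corners. Put $J=I-DQ$. Then
\begin{equation}\label{eq:S}
S:=MQ(I-BQ)=I+(HQ-J)(I-BQ)-(BQ)^2.
\end{equation}
The matrices $B,H,J$ are $\lesssim\R$, with constants independent of $p$. By Lemma~\ref{lem:key}, $(BQ)^2\lesssim2^{-p}\R$. Since $\R^2\lesssim\R$, a Neumann series shows that $(I-BQ)^{-1}=(I+BQ)(I-(BQ)^2)^{-1}\lesssim\R$. With Lemma~\ref{lem:Q} this gives $S^{-1}\lesssim\R$.

We now approximate $H$ and $J$, with error $\lesssim2^{-p}\R$, by sums of products $xy^T$ of elementary vectors with $\bar x\bar y^T\lesssim_p\R$. Matrix coefficients are split into their entries. There are four cases.

\emph{Rows and columns of $H$ at corner states.} These are represented exactly, as products of a unit vector and vectors of the second kind.

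\emph{Two distinct pieces of the same side.} The block is $\varphi(z'-z)$, and $z'-z$ has constant sign. Each term of $\tilde\varphi$ is a product of a function of $z$ and a function of $z'$, and Lemma~\ref{lem:wall} gives the bounds.

\emph{Flat pairs.} For perpendicular sides, let $e$ be the axis direction nearest to $v=z'-z$ at one point of the pair. For opposite sides, let $e$ be parallel to them. In both cases $|\hat v-e|=O(\varrho\,v_\perp/|v|)$ throughout the pair. By \eqref{eq:round}, $c(v)-w(e)\cdot v=O(C\varrho^2K)$, and so
\[
e^{-(1-\delta)w(e)\cdot v}\lesssim_p\R(z,z').
\]
For perpendicular sides $v$ stays in one quadrant. For opposite sides its normal component is fixed, and exceeds in modulus the variation of its other component. Hence all the vectors $v-s$ lie in a single set $\mathcal K$ of Lemma~\ref{lem:expsum}. Apply that lemma with a polynomially larger precision.

\emph{The matrix $J$.} It is block diagonal and vanishes at the corners. Since $\psi$ is the inverse of $\varphi$, on a piece $\alpha$ we have
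\[
J(z,z')=\sum_{i\in\mathbb Z\setminus\alpha}\varphi(i-z)\psi(z'-i),\qquad
\frac1{\omega(i-z)\,\omega(z'-i)}\le\frac{e^{-\delta\operatorname{dist}(i,\alpha)}}{\omega(z'-z)}.
\]
So replacing $\varphi,\psi$ by $\tilde\varphi,\tilde\psi$ makes an error $\lesssim2^{-p}\R$. A pair of geometric terms, summed over one half-line, gives one product of the required form.

Finally put $\tilde S=I+(\tilde H\tilde Q-\tilde J)(I-B\tilde Q)$, where $\tilde H,\tilde J$ are these approximations. By \eqref{eq:S}, $S-\tilde S\lesssim2^{-p}\R$. A second Neumann series and the identity $M^{-1}=Q(I-BQ)S^{-1}$ complete the proof.
\end{proof}

\section{An algorithm using geometric sums}\label{sec:alg}

\subsection{Computing the resolvent}

Let $f$ be the indicator function of $\mathcal B$, which we assume nonempty.

\begin{thm}\label{thm:res}
Under {\rm(A)} and {\rm(B)}, with $\delta=2^{-L}$, the number $(\R f)(y)$ is computable with relative error $2^{-p}$ for every state $y$.
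\end{thm}

\begin{proof}
It suffices to reach a relative error $\lesssim2^{-p}$ and then to increase $p$. Let $y_0^T$ and $x_0$ be the restrictions of $\G(y,\cdot)$ and $V\G f$ to $\Gamma$. Give them the majorants $\bar y_0^T=\R(y,\cdot)$ and $\bar x_0=\R f$, so that $y_0\lesssim\bar y_0$ and $x_0\lesssim\bar x_0$. Define
\[
Z_{\nu\nu'}=y_\nu^TU_\nu x_{\nu'},\qquad \bar Z_{\nu\nu'}=\bar y_\nu^T\R\,\bar x_{\nu'}\qquad(\nu,\nu'\ge0).
\]
Let $Z$, of polynomial order $r$, be the part with positive indices, and put $a^T=(Z_{0\nu})_{\nu\ge1}$, $a'=(Z_{\nu0})_{\nu\ge1}$. By \eqref{eq:cap}, Theorem~\ref{thm:rank} and the Woodbury formula,
\begin{equation}\label{eq:wood}
(\G f)(y)+Z_{00}-a^T(I+Z)^{-1}a'
\end{equation}
approximates $(\R f)(y)$ with relative error $\lesssim2^{-p}$. We evaluate it at a higher precision $p'$.

Expand $Z_{\nu\nu'}$ according to the pieces, the backgrounds, the steps $s$ in $V$ and the terms of $\tilde\psi$. This gives polynomially many sums as in Lemma~\ref{lem:chain}. Indeed, each factor $\tilde Q$ gives a triangle, $f$ gives two intervals, and only $y_\nu$, $B$ and $x_{\nu'}$ can give a factor $g$. By Lemmas~\ref{lem:green} and~\ref{lem:wall}, the maximum in Lemma~\ref{lem:chain}, times the coefficient of the sum, is $\lesssim_p\bar Z_{\nu\nu'}$. Hence $Z_{\nu\nu'}\lesssim_p\bar Z_{\nu\nu'}$, and it is computable with error $2^{-p'}\bar Z_{\nu\nu'}$. In the same way $(\G f)(y)$ is computable with error $2^{-p'}(\R f)(y)$.

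The entries of $Z$ may have very different sizes, so we avoid pivoting. The eigenvalues of $I+Z$ other than $1$ are eigenvalues of $\tilde S$, and $\|\tilde S^{-1}\|_\infty\lesssim1$. Thus $1/\det(I+Z)\lesssim_p1$. By the Cayley--Hamilton theorem, $(I+Z)^{-1}=\sum_{j<r}\gamma_jZ^j$. The $\gamma_j$ are obtained from the traces of $Z,\dots,Z^r$ by Newton's identities and a division by the determinant.

From $\bar x_\nu\bar y_\nu^T\lesssim_p\R$ and $\R^2\lesssim\R$ we get, for $j\le r$,
\[
\operatorname{tr}\bar Z^j\lesssim_p1,\qquad \bar a^T\bar Z^j\bar a'\lesssim_p(\R f)(y).
\]
Both the errors in the data and the rounding errors in floating point matrix products are bounded entrywise in terms of these majorants. So the traces, and then the $\gamma_j\lesssim_p1$, have absolute errors $\lesssim_p2^{-p'}$. The numbers $a^TZ^ja'$ have errors $\lesssim_p2^{-p'}(\R f)(y)$. A polynomial $p'$ therefore suffices for \eqref{eq:wood}.
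\end{proof}

\subsection{The stationary distribution}

The walk may mix too slowly for $\delta\R f$ to approximate $\pi f$. It does, however, reach the set $\Co$ of the $4k$ corner states soon enough.

\begin{lem}\label{lem:hit}
There is $T=2^{L^{O(1)}}$ such that, from every state, the walk visits $\Co$ within $T$ steps with probability at least $1/2$.
\end{lem}

\begin{proof}
Let $L_0$ be the given value of $L$. We work with a larger $L=L_0^{O(1)}$. If there are only polynomially many states, the claim follows from irreducibility.

Let $y$ be a state in $\Omega$, and observe a line walk when it has the same background and the same distance from the line as $y$. Let $\phi(\theta)$ be the weighted characteristic function of the displacement between two observations. The argument for \eqref{eq:cs}, now using (B), gives $\re(1-\phi(\theta))\ge\delta+2^{-L_0^{O(1)}}\theta^2$. Hence
\[
\R_*(y,y)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1-\phi(\theta)}\le2^{L_0^{O(1)}}\delta^{-1/2},
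\]
with a constant independent of $\delta$.

Given $x$, choose $y$ with $\R(x,y)\ge1/(\delta k|\Omega|)$. Then $\R(y,y)\ge\R(x,y)$. If $L$ is a large power of $L_0$, this exceeds by at least $1$ the sum of the four numbers $\R_*(y,y)$. So the loops at $y$ which visit a corner, or two different sides, have total weight at least $1$.

Discard the loops which visit a state $z$ with $\R(y,z)\le e^{-K'}$. Discard also those containing a stretch, with all intermediate sites in the interior, whose displacement has cost at least $K'$. The discarded weight is $\lesssim e^{-K'}$, so some loop remains for a suitable $K'=L^{O(1)}$. We claim that it has a state $z$ from which the displacement to some corner has cost $L^{O(1)}$.

This is clear if it visits a corner. Otherwise read the loop cyclically, and consider its passages from one side to a different one. Each has cost at most $2K'$. Take one of them, with displacement $v$. The component of $\hat v$ normal to one of its two sides has modulus at least $1/(2\varrho)$. The loop both enters and leaves that side, so another passage $v'$ has normal component of the opposite sign. By \eqref{eq:strict},
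\[
\mu\min(|v|,|v'|)\le64C\varrho^2K'.
\]
The start of the shorter passage is within $2\varrho\min(|v|,|v'|)$ of a corner, which proves the claim.

By Lemma~\ref{lem:green} and \eqref{eq:tri}, $1\lesssim\R(x,x')$ for some $x'\in\Co$. Thus from every $x$ the walk visits $\Co$ within $2^{L^{O(1)}}$ steps with probability at least $2^{-L^{O(1)}}$. Repeating the attempt gives the lemma.
\end{proof}

We need one more known fact \cite{OC}. If the off-diagonal entries of an irreducible stochastic matrix of order $r$ undergo relative changes at most $\epsilon'\ll1/r$, then each stationary probability undergoes a relative change $O(r\epsilon')$. Moreover, the GTH algorithm \cite{GTH} computes these probabilities with relative error $O(r^3)$ times the unit roundoff.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y\in\Co$ and any state $x$, let $u_\beta(y,x)$ be the total weight of the paths of positive length from $y$ to $x$ with no intermediate state in $\Co$. If $u_1(y,x)$ is nonzero, a shortest path shows that it is at least $2^{-bk|\Omega|}$. By Lemma~\ref{lem:hit}, the paths longer than $t$ contribute $O(T2^{-t/T})$. Let $\epsilon'$ be a small constant times $\epsilon/k$. There is then $t=2^{L^{O(1)}}$ such that the paths longer than $t$ make up at most a fraction $\epsilon'$ of each $u_1(y,x)$. Keeping $t$ fixed, increase $L$ polynomially so that $\delta t\le\epsilon'$. We obtain
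\begin{equation}\label{eq:rel}
(1-2\epsilon')\,u_1(y,x)\le u_\beta(y,x)\le u_1(y,x).
\end{equation}

Put $A=I-(u_\beta)_{\Co\Co}$ and $f_\beta(y)=f(y)+\sum_{x\notin\Co}u_\beta(y,x)f(x)$ for $y\in\Co$. Define $\mathbf 1_\beta$ likewise from the vector $\mathbf 1$ of ones. Splitting paths at their visits to $\Co$ gives
\[
\R_{\Co\Co}=A^{-1},\qquad(\R f)_\Co=A^{-1}f_\beta,\qquad \pi f=\frac{\pi_\Co f_1}{\pi_\Co\mathbf 1_1}.
\]
Let $\Sigma=\operatorname{diag}(A\mathbf 1)$, and let $\hat\pi$ be the stationary vector of the stochastic matrix $I-A+\Sigma$. By \eqref{eq:rel} and the fact quoted above, $\hat\pi$ is proportional to $\pi_\Co$ up to relative errors $O(k\epsilon')$. Since $\hat\pi A=\hat\pi\Sigma$, the normalization $\nu$ of $\hat\pi\Sigma$ is the stationary vector of the stochastic matrix $\R_{\Co\Co}\Sigma$. Therefore
\begin{equation}\label{eq:final}
\pi f\,\big(1+O(k\epsilon')\big)=\frac{\hat\pi f_\beta}{\hat\pi\mathbf 1_\beta}
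=\frac{\hat\pi\Sigma(\R f)_\Co}{\hat\pi\Sigma(\R\mathbf 1)_\Co}=\delta\,\nu\,(\R f)_\Co.
\end{equation}

The algorithm computes $\R_{\Co\Co}$ and $(\R f)_\Co$ by Theorem~\ref{thm:res}. It then finds the diagonal of $\Sigma$ by solving a linear system with matrix $\R_{\Co\Co}$ and right-hand side $\mathbf 1$. The condition number is at most $2/\delta$ and the entries of the solution are at least $\delta$, so only $O(L)$ bits of relative accuracy are lost. Finally it computes $\nu$ by the GTH algorithm and evaluates \eqref{eq:final}, which involves no subtraction. A polynomial precision gives the relative error $\epsilon$.
\end{proof}

\subsection{A note on ellipticity}

\begin{prop}\label{prop:hard}
If Theorem~\ref{thm:main} holds with $\log(1/\eta)$ in place of $1/\eta$, even for $n=m$ and $\ell=1$, then $\mathrm P=\mathrm{PSPACE}$.
\end{prop}

\begin{proof}
We use the usual simulation of a tape by two counters. Let $n=m=2^h-1$, and store $h$ bits in $z_1$. A deterministic walk can empty $z_1$ while adding $2$ to $z_2$ for each unit. An increment at $z_2=m$ is replaced by emptying $z_2$ and recording a carry in the background. The walk can then add a chosen bit and transfer the result back. This removes the leading bit and appends a new one. So polynomially many backgrounds suffice to simulate a Turing machine which uses space $h$ on a given input. Add an initial background which empties both counters, and let the walk rest after halting. A run takes at most $T=2^{h^{O(1)}}$ steps.

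At each step, return to the initial background with probability $10^{-2}/T$, and make a uniformly random admissible transition with probability $10^{-4}/T$. Then (A) and (B) hold with $\ell=1$ and $\log(1/\eta)=h^{O(1)}$. In the stationary regime, with probability above $0.9$, the last of these exceptional events was a restart more than $T$ steps earlier. The stationary probability of the accepting background is thus above $0.9$ or below $0.1$, according to the answer of the machine.
\end{proof}

\section{Conclusions}\label{sec:concl}

For elliptic, locally irreducible walks in a rectangle of polylogarithmic aspect ratio, stationary probabilities can be computed to high relative accuracy at a cost polylogarithmic in both buffers. The rank structure behind this result needs no spectral gap. It comes from the analyticity of the resolvent near a deformed torus, and from the fact that consecutive steep flights are negligible.

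The result is a complexity bound. The degree of the polynomial is large, we have not tried to reduce it, and the algorithm has not been implemented. Our proof does not give a bound logarithmic in the aspect ratio, because in a very long strip the free Green function need not be dominated by $\R$. Removing this restriction, perhaps by CR in the long direction, is open. So is the treatment of interiors made of several regions with different drifts.

\end{document}
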